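\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\rk}{\mathrm{rk}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\allowdisplaybreaks

\begin{document}

\title{Multi-Objective Submodular Maximization and Cover in Parallel:\\ A Nearly Log-Squared Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many adaptive rounds of oracle queries it takes to maximize the minimum of $q$ monotone submodular or DR-submodular functions of $n$ variables. For one function, Ene, Nguyen and Vladu reach a $1-1/e-\eps$ approximation under matroid or packing constraints in a number of rounds that is a product of two logarithms. We show that with many functions such a product is necessary, up to doubly logarithmic factors.

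Under one cardinality constraint, an algorithm with polynomially many queries needs $\Omega(\log n\log q/(\log\log n)^2)$ rounds to obtain even a $1/\log n$ approximation. This holds whenever $2^{C(\log\log n)^2}\le q\le n$, for an absolute constant $C$. The same construction shows that a polylogarithmic approximation for submodular cover requires $\Omega(\log^2 n/(\log\log n)^2)$ rounds, already for integer values at most $n^2$. The $O(\log^2 n)$ rounds of the known algorithm are therefore nearly optimal.

For the fractional problem over any known down-closed convex set, and any fixed $\eps$, we obtain a $1-1/e-\eps$ approximation in $O(\log n\log(2q))$ rounds when $q\le 2^n$. Only oracle rounds are counted. For $\alpha\ge\log^2 n$ and $\alpha^{C\log\log n}\le q\le n$, our bounds for a fractional $1/\alpha$ approximation match: the number of rounds is $\Theta(\log n\log q/\log^2\alpha)$.
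\end{abstract}

\section{Introduction}

A set function is submodular when the gain from a new element can only shrink as the set that it joins grows. The continuous counterpart, \emph{DR-submodularity}, asks that the gradient of a function on $[0,1]^n$ be coordinate-wise non-increasing. For monotone functions, the continuous greedy algorithm~\cite{CCPV11} turns this property into a $1-1/e$ approximation over any down-closed convex set.

Many applications have several objectives, one for each scenario or group of users, and ask for a solution that is good for all of them. Krause et al.~\cite{KMGG08} formulated this as maximizing $\min_{j\in[q]}f_j$ under a cardinality constraint $k$. They reduced it to submodular cover, at the price of exceeding $k$ by a logarithmic factor. For fractional solutions no such price is paid, since continuous greedy gives $1-1/e$ for all the objectives at once~\cite{CVZ09,CJV15}. Nearly the same ratio is attainable with sets when $q$ is small compared to $k$~\cite{CVZ09,Udw18}.

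These algorithms wait for the answer to one batch of queries before choosing the next. Balkanski and Singer~\cite{BS18} proposed to measure this by the \emph{adaptivity}, the number of batches, each of polynomial size. For one objective and a cardinality constraint they proved that a $1/\log n$ approximation takes $\Omega(\log n/\log\log n)$ rounds, and $O(\log n/\eps^2)$ rounds are known to give $1-1/e-\eps$~\cite{BRS19,EN19,FMZ19}. Chekuri and Quanrud~\cite{CQ19} obtained polylogarithmic adaptivity for $m$ packing constraints. Ene, Nguyen and Vladu~\cite{ENV18} improved their bound to $O(\log(n/\eps)\log m/\eps^2)$, and obtained $O(\log^2 n/\eps^3)$ for a polymatroid.

A product of two logarithms is familiar from parallel solvers for positive linear programs~\cite{LN93,You01,MRWZ16}. One factor counts the multiplicative updates that a coordinate needs in order to grow. The other comes from the exponential weights that balance the rows. The packing algorithm of~\cite{ENV18} closely follows that of Mahoney et al.~\cite{MRWZ16}, whose paper also solves programs with many covering rows. In that language the objective is a single covering row, and~\cite{ENV18} lets this one row be submodular.

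This suggests two ways to improve the monotone results of~\cite{ENV18}. One could remove a logarithm, or one could allow polynomially many submodular covering rows, which is the multi-objective problem. Known lower bounds leave room for both at once. The bound of~\cite{BS18} is below $\log n$, and the bounds of Li, Liu and Vondr\'ak~\cite{LLV20} for the ratio $1-1/e-\eps$ are superlogarithmic only when $\eps=o(1/\log n)$. There is a similar gap for submodular cover with target $Q$. Fahrbach, Mirrokni and Zadimoghaddam~\cite{FMZ19} obtain an $O(\log Q)$ approximation in $O(\log(n\log Q)\log Q)$ rounds (see~\cite{RZT22} for the weighted problem), and we know of no superlogarithmic lower bound. The lower bounds of~\cite{AAK19} for stochastic cover and of~\cite{DK26} for positive linear programs concern other resources, namely rounds of observing random outcomes and matrix-vector products.

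\subsection{Our techniques and contributions}

We show that, in terms of adaptivity, each of the two improvements is possible and that they cannot be combined. Our main contribution is the lower bound. To our knowledge it is the first superlogarithmic bound for these problems at a constant or polylogarithmic approximation factor.

The instance of~\cite{BS18} is a chain of hidden layers, and an algorithm uncovers one layer per round. Each layer is much smaller than the previous one, so a chain has at most $\log n$ layers. We take about $\log q$ chains and force the algorithm to traverse them one after another. Each chain lies in a hidden set of elements, and the end of a chain reveals the set that holds the next one.

The difficulty is that hiding a chain tends to make it irrelevant. The oracle must treat the elements outside the hidden set like those inside it, so the outside elements are at least as valuable, and an algorithm could simply use them. Having many objectives resolves this. An outside element is perfectly good for any one objective, but it helps few of the objectives that remain unsatisfied, while an inside element helps many. The hidden set is thus determined by \emph{which objectives the previous chain fails to satisfy}.

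To carry this out we need a public incidence structure between elements and objectives in which such a set can be hidden. We use the incidences of curves and points from low-degree testing~\cite{ALMSS98}. An objective guesses the value of a secret polynomial at a point, and an element guesses its restriction to a curve. A wrong guess on a curve is right at few points, which gives the approximation gap. Many curves together impose many independent conditions on the polynomial, which keeps the set hidden.

Our algorithm is a continuous greedy method that keeps its direction for as long as the direction remains good. It aggregates the objectives into one potential, in the spirit of~\cite{You01,CJV15}. As in~\cite{ENV18}, it certifies each step with the gradient at the end of the step. It chooses a direction of maximum entropy, so that few changes of direction are needed. Entropy regularization has been used in the same way to bound the number of rebuilds in decremental matching~\cite{JJST22,CST25}.

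\subsection{Our results}

A query is a point of $[0,1]^n$, and it returns the value and the gradient of every objective separately. Computation between rounds is free. Our lower bound is as follows.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following holds. Let $n$ be sufficiently large, let $\alpha\ge\log n$, and let $q$ be an integer with $\alpha^{C\log\log n}\le q\le n$. There are an integer $k$ and a distribution over tuples of monotone DR-submodular functions $f_1,\dots,f_q:[0,1]^n\to\R_+$ such that:
\begin{itemize}
\item In every tuple, the indicator vector of some set of $k$ elements maximizes all the functions over $[0,1]^n$, with a common value $\OPT>0$.
\item A randomized algorithm with at most $c\log_\alpha n\cdot\log_\alpha q$ rounds and at most $n^{\log n}$ queries per round has probability at most $1/n$ of returning a point $\vec x$ with $\|\vec x\|_1\le\alpha k$ and $\min_j f_j(\vec x)\ge\OPT/\alpha$.
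\end{itemize}
The same holds for the restrictions to $\{0,1\}^n$, which are monotone submodular set functions.
\end{theorem}

Taking $q=n$ and $\alpha=\log n$ gives $\Omega(\log^2n/(\log\log n)^2)$ rounds for every constant approximation. The next theorem shows that, for the fractional problem, Theorem~\ref{thm:lower} is close to the truth.

\begin{theorem}\label{thm:upper}
Let $\mP\subseteq[0,1]^n$ be a known nonempty, compact, convex and down-closed set. There are deterministic algorithms for maximizing the minimum of $q$ monotone DR-submodular functions over $\mP$ that achieve:
\begin{itemize}
\item For $0<\eps\le1/2$ and $q\le2^n$, a $1-1/e-\eps$ approximation in $O\big(\frac{\log(n/\eps)}{\eps^2}\big(1+\frac{\log q}{\eps}\big)\big)$ rounds of $\mathrm{poly}(n/\eps)$ queries.
\item For sufficiently large $n$ and $\log^2n\le\alpha\le q\le n$, a $1/\alpha$ approximation in $O(\log_\alpha n\cdot\log_\alpha q)$ rounds of $\mathrm{poly}(n)$ queries.
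\end{itemize}
\end{theorem}

For fixed $\eps$, the first part gives $O(\log n)$ rounds for one objective and $O(\log^2n)$ rounds for polynomially many. Thus the second logarithm is governed by the number of submodular rows, and the number of linear constraints plays no role. These algorithms solve a convex program between rounds, and we do not claim that they are $\mathbf{NC}$ algorithms like the packing algorithms of~\cite{ENV18}. Where both theorems apply, the second part is optimal up to a constant factor. For a constant approximation a gap of $(\log\log n)^2$ remains.

The lower bound also applies to the setting of~\cite{ENV18} with one objective and one packing constraint, once we ask for nearly the full optimum in exchange for violating the constraint.

\begin{theorem}\label{thm:bicriteria}
Let $n$ be sufficiently large, $\alpha\ge\log^2n$, and $1/n\le\delta\le\alpha^{-2C\log\log n}$. Given $k$ and one monotone DR-submodular function $f$, consider finding $\vec x\in[0,1]^n$ with
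\[
\|\vec x\|_1\le\alpha k\quad\text{and}\quad f(\vec x)\ge(1-\delta)\max\{f(\vec y):\vec y\in[0,1]^n,\ \|\vec y\|_1\le k\}.
\]
With polynomially many queries and constant success probability, the worst-case number of rounds needed is $\Theta(\log_\alpha n\cdot\log_\alpha(1/\delta))$.
\end{theorem}

In submodular cover we have a value oracle for an integer-valued monotone submodular set function $G$ and a target $Q$, and we seek a smallest set $X$ with $G(X)\ge Q$.

\begin{theorem}\label{thm:cover}
Let $n$ be sufficiently large and $\log n\le\alpha\le n^{1/(C\log\log n)}$. Suppose that a randomized algorithm makes at most $n^{\log n}$ value queries per round and finds an $\alpha$-approximate cover with probability more than $1/n$ on every instance with $n$ elements and values at most $n^2$. Then it uses $\Omega(\log^2n/\log^2\alpha)$ rounds.
\end{theorem}

On these instances the algorithm of~\cite{FMZ19} uses $O(\log^2n)$ rounds. It is therefore within a factor $O((\log\log n)^2)$ of the best possible adaptivity for any polylogarithmic approximation.

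\section{Preliminaries}

We call $f:[0,1]^n\to\R_+$ \emph{monotone DR-submodular} if it is continuously differentiable and $\nabla f(\vec x)\ge\nabla f(\vec x')\ge\vec 0$ whenever $\vec x\le\vec x'$. The restriction of such a function to $\{0,1\}^n$ is a monotone submodular set function. The class contains the linear forms with non-negative coefficients and is closed under sums. By the chain rule, it is also closed under applying a concave, non-decreasing, continuously differentiable map $\R_+\to\R_+$.

\medskip
{\bf Basic notation.} We write $\log$ for $\log_2$ and $\vec x(A)$ for $\sum_{i\in A}x_i$. The symbols $\vee$ and $\circ$ denote the coordinate-wise maximum and product. Integrating the gradient along a segment gives, for $\vec x\le\vec x'$,
\begin{equation}\label{eq:concave}
\langle\nabla f(\vec x'),\vec x'-\vec x\rangle\le f(\vec x')-f(\vec x)\le\langle\nabla f(\vec x),\vec x'-\vec x\rangle .
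\end{equation}
Any two points of the cube satisfy $\vec x^*\ge(\vec1-\vec x)\circ\vec x^*\ge\vec x\vee\vec x^*-\vec x$. Hence \eqref{eq:concave} and monotonicity give
\begin{equation}\label{eq:greedy}
\langle\nabla f(\vec x),\vec x^*\rangle\ge\langle\nabla f(\vec x),(\vec1-\vec x)\circ\vec x^*\rangle\ge f(\vec x^*)-f(\vec x).
\end{equation}

\medskip
{\bf Multilinear polynomials.} Let $\F$ be a field with $p$ elements. For $y\in\F^a$, let $\mon(y)=\bigotimes_{i=1}^a(1,y_i)\in\F^{2^a}$ list the multilinear monomials at $y$. A multilinear polynomial is a linear functional applied to $\mon(y)$. For $Y\subseteq\F^a$, let $\rk(Y)$ be the dimension of the span of $\{\mon(y):y\in Y\}$. The next lemma says that a few evaluations determine a polynomial at only a few points. See Nie and Wang~\cite{NW15} for bounds of this kind in terms of total degree.

\begin{lemma}\label{lem:rank}
Every $Y\subseteq\F^a$ satisfies $|Y|\le\rk(Y)^{\log p}$.
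\end{lemma}

\medskip
{\bf A tail bound.} We use the following form of the moment method.

\begin{lemma}\label{lem:tail}
Let $w\ge1$ be an integer, and let $h>0$, $\beta\ge1$ and $p\ge4\beta^2$. Let $T$ be a random subset of a finite set $U$. Suppose that for every $A\subseteq U$ with $|A|<w$ and $\Pr[A\subseteq T]>0$, all but at most $h/p$ elements $e\in U$ satisfy $\Pr[e\in T\mid A\subseteq T]\le1/p$. Then every $\vec x\in[0,1]^U$ with $\vec x(U)\le\beta h$ satisfies $\Pr[\vec x(T)>h/\beta]\le2^{-w}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\section{Lower bound with a cardinality constraint}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}, with $C=720$. We refer to the objectives as \emph{rows}.

\medskip
{\bf High level overview of the construction.}
The elements are divided into $K$ stages. Stage $s$ has a polynomial $\xi_s$, which is secret for $s\ge2$. The elements of the stage that agree with $\xi_s$ are arranged in a chain of $R+1$ layers. Each layer except the last contributes very little to any row. The last layer fully satisfies the rows that guess $\xi_s$ correctly and $\xi_{s+1}$ incorrectly. Together, the last layers satisfy all the rows.

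An algorithm that does not know $\xi_s$ cannot place noticeable mass on the chain of stage $s$ without saturating the row, so the stage looks linear to it. Once it knows $\xi_s$, it learns one layer per round, and it learns $\xi_{s+1}$ only at the last layer. Until it has finished the final stage, it has no cheap way to satisfy the rows whose guesses are all correct.

\medskip
{\bf Parameters.}
Let $\beta$ be the least power of two that is at least $\alpha^4$. Let $p=4\beta^2$, and let $\F$ be the field with $p$ elements. Since $n$ is large, $\alpha^8\le p\le\alpha^9$. Set
\[
K=a=4\Big\lfloor\frac{\log_pq}{16}\Big\rfloor,\quad
\Delta=\Big\lfloor\frac{\log_pn}{4a}\Big\rfloor,\quad
D=a\Delta,\quad R=\frac D2,\quad h=p^R,\quad w=\lceil2\log^2n\rceil .
\]
The lower bound on $q$ gives $a/4\ge5\log\log n-1\ge4\log\log n$, and $q\le n$ gives $\Delta\ge1$. Using $\lfloor z\rfloor\ge z/2$ for $z\ge1$, we obtain
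\begin{equation}\label{eq:sizes}
K\ge\tfrac18\log_pq,\qquad \tfrac18\log_pn\le D\le\tfrac14\log_pn,\qquad \max\{4,K,R+1\}\le D\le\log n\le\alpha .
\end{equation}
For large $n$ we also have
\begin{equation}\label{eq:hiding}
w(D+1)\le\log^4n\le2^{a/4},\qquad w\le p\le p^{D/4}\le h/p .
\end{equation}

\medskip
{\bf Elements and rows.}
A \emph{curve} $\Gamma$ is an $a$-tuple of univariate polynomials over $\F$ of degree at most $\Delta$. Its \emph{shape} is $\Gamma-\Gamma(0)$. There are $p^D$ shapes, and $p^a$ curves of each shape. For each shape and each $(\theta,y)\in\F\times\F^a$, exactly one curve of that shape has $\Gamma(\theta)=y$.

An \emph{element} is a triple $(s,\Gamma,g)$, where $s\in[K]$ is its stage, $\Gamma$ is a curve, and $g$ is a univariate polynomial of degree at most $D$. A \emph{row} is a triple $j=(\theta,y,b)\in\F\times\F^a\times\F^K$ with $b_1=0$. The element $(s,\Gamma,g)$ \emph{serves} this row if
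\[
\Gamma(\theta)=y\quad\text{and}\quad g(\theta)=b_s .
\]
Let $U_{j,s}$ be the set of elements of stage $s$ that serve $j$. All of this is public.

There are $Kp^{2D+a+1}\le p^{4D}\le n$ elements and $p^{2a}\le q$ rows. We reach exactly $n$ and $q$ by adding coordinates that no function depends on and by repeating a row. We ignore this padding below. The cardinality bound is $k=Kp^ah$.

\medskip
{\bf The random choices.}
Let $\xi_1=0$, and let $\xi_2,\dots,\xi_K$ be independent uniformly random multilinear polynomials in $a$ variables. Independently of these and for each stage $s$, choose sets of shapes $I_{s,0}\supset I_{s,1}\supset\dots\supset I_{s,R}$. Here $I_{s,0}$ contains all the shapes, and $I_{s,r}$ is a uniformly random subset of $I_{s,r-1}$ of size $p^{D-r}$. In particular $|I_{s,R}|=h$.

The polynomial $\xi_s(\Gamma(\cdot))$ has degree at most $D<p$. Call $(s,\Gamma,g)$ \emph{consistent} if $g$ equals this polynomial. Let $T_{s,r}$ be the set of consistent elements of stage $s$ whose curve has its shape in $I_{s,r}$.

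The row $j=(\theta,y,b)$ \emph{passes} stage $s$ if $b_s=\xi_s(y)$. Every row passes stage $1$, and by convention no row passes stage $K+1$. If $j$ passes stage $s$, then $U_{j,s}$ contains exactly one consistent element of each shape. Otherwise it contains no consistent element.

\medskip
{\bf The functions.}
Let $\sigma:\R_+\to\R_+$ be concave and non-decreasing, equal to the identity on $[0,1/2]$, and constant on $[1,\infty)$. Then $\sigma(z)\le\min\{z,1\}$. In this section we take $\sigma(z)=z-(z-1/2)^2$ on $[1/2,1]$, which makes $\sigma$ continuously differentiable. Let $\tau(z)=\frac2\beta\sigma(\beta z/2)$. This function is the identity on $[0,1/\beta]$ and never exceeds $2/\beta$. Define the linear forms
\[
L_{j,s}(\vec x)=\frac{\vec x(U_{j,s})}h,\qquad L_j=\sum_{s=1}^KL_{j,s},\qquad z_{j,s,r}(\vec x)=\frac{\vec x(U_{j,s}\cap T_{s,r})}h .
\]
The contribution of stage $s$ to row $j$ is
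\[
\phi_{j,s}=(L_{j,s}-z_{j,s,0})+\sum_{r=0}^{R-1}\tau(z_{j,s,r}-z_{j,s,r+1})+
\begin{cases}\tau(z_{j,s,R})&\text{if $j$ passes stage $s+1$,}\\ z_{j,s,R}&\text{otherwise,}\end{cases}
\]
and the objective of row $j$ is
\[
f_j=\sigma\Big(\frac{L_j}\beta+\sum_{s=1}^K\phi_{j,s}\Big).
\]
The sets $T_{s,r}$ are nested, so each difference above is a linear form with non-negative coefficients. Hence $f_j$ is monotone DR-submodular. The term $L_j/\beta$ makes $f_j$ constant at queries that put too much mass on the elements serving $j$.

\medskip
{\bf Analysis of the approximation gap.}
We first exhibit an optimal solution. We then show that a solution is poor unless it finds the last layer of the last stage.

\begin{lemma}\label{lem:opt}
The set $X^*=\bigcup_sT_{s,R}$ has $k$ elements. At its indicator vector every $f_j$ takes its largest possible value, $\OPT=\sigma(1)\ge1/2$.
\end{lemma}
\begin{proof}
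The set $T_{s,R}$ has one element for each of the $p^ah$ curves with shape in $I_{s,R}$. Given a row $j$, let $s$ be the largest stage that it passes. Then $z_{j,s,R}=1$ at $X^*$. Since $j$ does not pass stage $s+1$, we get $\phi_{j,s}\ge1$.
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose that $\|\vec x\|_1\le\alpha k$, and that every row $j$ has $L_j(\vec x)\ge\beta$ or $z_{j,K,R}(\vec x)\le1/\beta$. Then $\min_jf_j(\vec x)<1/(2\alpha)$.
\end{lemma}
\begin{proof}
Let $J$ be the set of rows that pass all $K$ stages. It has one row for each pair $(\theta,y)$, so $|J|=p^{a+1}$. Let $W_j=\sum_s(L_{j,s}-z_{j,s,0})$ be the contribution of the inconsistent elements. For $j\in J$ we claim that
\begin{equation}\label{eq:hardrow}
f_j(\vec x)\le\frac{L_j(\vec x)}\beta+W_j(\vec x)+\frac{2K(R+1)}\beta .
\end{equation}
If $L_j(\vec x)\ge\beta$, this follows from $f_j\le1$. Otherwise it follows from $\sigma(z)\le z$. Indeed, each of the $K(R+1)$ remaining terms is either a value of $\tau$ or the term $z_{j,K,R}(\vec x)\le1/\beta$.

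The rows of $J$ served by $(s,\Gamma,g)$ correspond to the solutions $\theta$ of $g(\theta)=\xi_s(\Gamma(\theta))$. There are at most $p$ solutions, and at most $D$ if the element is inconsistent. Therefore
\[
\frac1{|J|}\sum_{j\in J}L_j(\vec x)\le\frac{p\,\|\vec x\|_1}{p^{a+1}h}\le\alpha K,
\qquad
\frac1{|J|}\sum_{j\in J}W_j(\vec x)\le\frac{D\,\|\vec x\|_1}{p^{a+1}h}\le\frac{\alpha KD}p .
\]
Averaging \eqref{eq:hardrow} over $J$ and using \eqref{eq:sizes}, we obtain
\[
\min_jf_j(\vec x)\le\frac{\alpha^2}\beta+\frac{\alpha^3}p+\frac{2\alpha^2}\beta\le\frac4{\alpha^2}<\frac1{2\alpha}.\qedhere
\]
\end{proof}

{\bf Analysis of the number of rounds.}
The next two lemmas bound the mass that a query can place on a set that has not yet been revealed. The first one is the reason that the chains cannot be explored in parallel.

\begin{lemma}\label{lem:stage}
Fix a row $j$, a stage $s\ge2$, and a point $\vec x$ with $L_j(\vec x)<\beta$. Over the choice of $\xi_s$, we have $\Pr[z_{j,s,0}(\vec x)>1/\beta]\le2^{-w}$.
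\end{lemma}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:tail} for $U=U_{j,s}$ and $T=U\cap T_{s,0}$. Fix $A\subseteq U$ with $|A|<w$ and $\Pr[A\subseteq T]>0$.

Let $V$ be the span of the vectors $\mon(\Gamma(\theta))$, over all $\theta\in\F$ and all curves $\Gamma$ of elements of $A$. For one curve, the entries of $\mon(\Gamma(\theta))$ are polynomials of degree at most $D$ in $\theta$, so these vectors span at most $D+1$ dimensions. Thus $\dim V\le w(D+1)\le2^{a/4}$. Let $Y=\{y\in\F^a:\mon(y)\in V\}$. Lemma~\ref{lem:rank} gives $|Y|\le p^{a/4}$.

The event $A\subseteq T$ says exactly that $\xi_s$, viewed as a linear functional, has a prescribed restriction to $V$. Conditioned on this event, $\xi_s(y)$ is fixed for $y\in Y$ and is uniform in $\F$ for each $y\notin Y$. Now consider an element $(s,\Gamma,g)\in U$.

If $\Gamma(\theta)\notin Y$ for some $\theta$, then consistency requires the uniform value $\xi_s(\Gamma(\theta))$ to equal $g(\theta)$. This has conditional probability $1/p$.

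Otherwise $\Gamma$ takes all its values in $Y$. Its value at one parameter is prescribed by the row $j$, and its values at $\Delta$ further parameters determine it. So there are at most $|Y|^\Delta\le p^{D/4}\le h/p$ such curves. On each of them $\xi_s(\Gamma(\cdot))$ is fixed by the conditioning, so only one $g$ can be consistent. Hence at most $h/p$ elements of $U$ have conditional probability more than $1/p$ of lying in $T$.
\end{proof}

\begin{lemma}\label{lem:layer}
Fix a row $j$, a stage $s$, an index $r\in[R]$, the polynomial $\xi_s$, the set $I_{s,r-1}$, and a point $\vec x$ with $L_j(\vec x)<\beta$. Over the choice of $I_{s,r}$, we have $\Pr[z_{j,s,r}(\vec x)>1/\beta]\le2^{-w}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tail} with $U=U_{j,s}\cap T_{s,r-1}$ and $T=U\cap T_{s,r}$. The elements of $U$ have distinct shapes. So, given $A\subseteq T$, an element of $U\setminus A$ lies in $T$ with probability
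\[
\frac{|I_{s,r}|-|A|}{|I_{s,r-1}|-|A|}\le\frac1p .
\]
The exceptions are the elements of $A$, and $|A|<w\le h/p$ by \eqref{eq:hiding}.
\end{proof}

Order the pairs $(s,r)\in[K]\times\{0,\dots,R\}$ other than $(1,0)$ lexicographically. There are $S=K(R+1)-1$ of them. If the $t$-th pair is $(s,r)$, let the $t$-th \emph{secret} $\omega_t$ be $\xi_s$ when $r=0$, and $I_{s,r}$ when $r\ge1$. Call a point $\vec x$ \emph{$t$-blind} if every row $j$ with $L_j(\vec x)<\beta$ satisfies
\[
z_{j,s,r}(\vec x)\le1/\beta\qquad\text{and}\qquad z_{j,s',0}(\vec x)\le1/\beta\ \text{ for all }s'>s .
\]
Lemmas~\ref{lem:stage} and~\ref{lem:layer} and a union bound over rows and stages give, for every fixed $\vec x$,
\begin{equation}\label{eq:blind}
\Pr[\vec x\text{ is not $t$-blind}\mid\omega_1,\dots,\omega_{t-1}]\le qK2^{-w}.
\end{equation}

\begin{lemma}\label{lem:answers}
For each $t\in[S]$ there are functions $f_j^{(t)}$, determined by $\omega_1,\dots,\omega_t$, that have the same values and gradients as the functions $f_j$ at every $t$-blind point.
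\end{lemma}
\begin{proof}
Let $(s,r)$ be the $t$-th pair. Obtain $f^{(t)}_j$ from $f_j$ by replacing $\tau$ with the identity in the terms of $\phi_{j,s}$ with index $r,\dots,R$, and in all the terms of the later stages. The sums telescope. For $s'>s$ the function $\phi_{j,s'}$ becomes the public form $L_{j,s'}$, and $\phi_{j,s}$ becomes
\[
(L_{j,s}-z_{j,s,0})+\sum_{i<r}\tau(z_{j,s,i}-z_{j,s,i+1})+z_{j,s,r}.
\]
This depends only on $\xi_s$ and $I_{s,1},\dots,I_{s,r}$. For $s'<s$, the function $\phi_{j,s'}$ depends only on the choices for stage $s'$ and on $\xi_{s'+1}$. All of these are determined by the first $t$ secrets.

Let $\vec x$ be $t$-blind. If $L_j(\vec x)\ge\beta$, both $f_j$ and $f^{(t)}_j$ have value $\sigma(1)$ and gradient zero at $\vec x$. Otherwise every replaced term has argument at most $1/\beta$, where $\tau$ has the same value and derivative as the identity.
\end{proof}

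\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:opt} is the first claim. For the second, by averaging over the random bits it suffices to consider a deterministic algorithm. Suppose that it has $S-1$ rounds, and regard its output as the only query of round $S$.

Define a \emph{reference run} in which the queries of round $t$ are answered according to the functions $f^{(t)}_j$. If the algorithm receives a sequence of answers that no instance produces, we let it make no further queries. In the reference run, the queries of round $t$ are determined by $\omega_1,\dots,\omega_{t-1}$. By \eqref{eq:blind}, the probability that for some $t$ some query of round $t$ is not $t$-blind is at most
\[
S\cdot n^{\log n}\cdot qK2^{-w}\le n\log^3n\cdot n^{-\log n}\le1/n .
\]
Outside this event, Lemma~\ref{lem:answers} and induction on $t$ show that the actual run is the reference run. The output is then $S$-blind. The $S$-th pair is $(K,R)$, so Lemma~\ref{lem:gap} applies: the output has $\|\vec x\|_1>\alpha k$ or $\min_jf_j(\vec x)<1/(2\alpha)\le\OPT/\alpha$. Finally, \eqref{eq:sizes} and $p\le\alpha^9$ give
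\[
S-1\ge KR\ge\frac{\log_pq\cdot\log_pn}{128}\ge\frac{\log_\alpha q\cdot\log_\alpha n}{128\cdot81}.
\]
An algorithm for the set functions is a special case, since its queries and its output are points of the cube and the optimum $X^*$ is a set.
\end{proof}

\section{Maximization with a down-closed convex constraint}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Let $\vec x^*\in\mP$ attain $\OPT=\max_{\vec x\in\mP}\min_jf_j(\vec x)$. Let $u_i=\max_{\vec y\in\mP}y_i$, and note that $\vec u/n\in\mP$. Put $M_0=\min_jf_j(\vec u/n)$. By monotonicity and concavity along $\vec u$,
\[
M_0\le\OPT\le\min_jf_j(\vec u)\le nM_0 .
\]
If $M_0=0$ there is nothing to do. Otherwise we run the algorithm in parallel for a geometric sequence of guesses $M\in[M_0,nM_0]$ and keep the best output. Feasibility and the bound on the rounds will hold for every guess.

\medskip
{\bf High level overview of the approach.}
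We combine the objectives into one potential $\Psi$ and drive it down. In each phase $\Psi$ falls by a factor $\rho$, and the number of phases accounts for the factor $\log q$. Within a phase we follow a direction $\vec y$ until its rate of progress has fallen by a factor $\rho$. A single round of queries locates that moment. Each change of direction lowers the maximum entropy of a good direction by $\ln\rho$, which accounts for the factor $\log n$.

Algorithm~\ref{alg:descend} takes a continuously differentiable function $\Psi:[0,1]^n\to\R_+$ for which $-\nabla\Psi$ is non-negative and non-increasing. In particular \eqref{eq:concave} holds for $-\Psi$. It also takes a positive number $\psi_0\ge\Psi(\vec0)$, an integer $N\ge1$, and parameters satisfying
\begin{equation}\label{eq:params}
\mu\ge1,\qquad0<\gamma\le1/2,\qquad\rho\ge1+\gamma,\qquad N\rho(\rho-1)/\mu\le1-\gamma .
\end{equation}
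For the threshold $\lambda$ of the current phase and a vector $\vec c\ge\vec0$, we write
\[
H_{\vec c}(\vec y)=\frac1\lambda\sum_ic_iy_i\ln\frac{u_i}{y_i},
\]
where terms with $y_i=0$ are zero. This function is continuous, concave and non-negative on $\mP$.

\begin{algorithm}[t]
\caption{Decreasing a potential $\Psi$ over $\mP$.}\label{alg:descend}
\begin{algorithmic}[1]
\State $\eta\gets\gamma^4/(16nN^2)$, \ $\vec x\gets\vec0$
\For{$\ell\gets0$ to $N-1$}
\State $\psi\gets\rho^{-\ell}\psi_0$, \ $\lambda\gets\mu\psi/\rho$
\State $\vec x\gets\vec x+\eta\vec u/n$, and query $\vec x$ \label{line:seed}
\While{$\Psi(\vec x)>\psi/\rho$}
\State $\vec c\gets-\nabla\Psi(\vec x)$
\State $\vec y\gets\argmax\{H_{\vec c}(\vec y):\vec y\in\mP,\ \langle\vec c,\vec y\rangle=\lambda\}$; if this set is empty, \Return $\vec x$ \label{line:direction}
\State In one round, query the points $\vec x+i\eta\vec y$ with $1\le i\le1/\eta$ that lie in $\mP$
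\State $\vec x\gets$ the first such point $\vec x'$ with $\Psi(\vec x')\le\psi/\rho$ or $\langle-\nabla\Psi(\vec x'),\vec y\rangle<\lambda/\rho$ \label{line:move}
\EndWhile
\EndFor
\State \Return $\vec x$
\end{algorithmic}
\end{algorithm}

\medskip
{\bf Analysis of the number of iterations.}
A phase is an iteration of the outer loop. Every phase starts with $\Psi(\vec x)\le\psi$.

\begin{lemma}\label{lem:entropy}
Let $\vec y$ be the maximizer on line~\ref{line:direction} for $\vec c$. Let $\vec0\le\vec c'\le\vec c$, and let $\vec y'\in\mP$ satisfy $\langle\vec c',\vec y'\rangle=\lambda$. Then
\[
H_{\vec c'}(\vec y')\le H_{\vec c}(\vec y)+\ln\big(\langle\vec c',\vec y\rangle/\lambda\big).
\]
\end{lemma}
\begin{proof}
The numbers $\pi_i=c'_iy'_i/\lambda$ form a probability distribution. Let $v_i=y'_ic'_i/c_i$ if $c_i>0$, and $v_i=0$ otherwise. Then $\vec v\le\vec y'$ and $c_iv_i=\lambda\pi_i$, so $\vec v$ is feasible for the program that defines $\vec y$. Hence the one-sided derivative of $H_{\vec c}$ at $\vec y$ towards $\vec v$ is at most zero.

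The derivative of $t\ln(u_i/t)$ is $\ln(u_i/t)-1$, which is $+\infty$ at $t=0$. So $y_i>0$ whenever $\pi_i>0$. Since $\langle\vec c,\vec v-\vec y\rangle=0$, the condition on the derivative reads $\sum_i\pi_i\ln(u_i/y_i)\le H_{\vec c}(\vec y)$. Summing over the support of $\pi$ and applying Jensen's inequality,
\[
H_{\vec c'}(\vec y')=\sum_i\pi_i\ln\frac{u_i}{y_i}+\sum_i\pi_i\ln\frac{y_i}{y'_i}
\le H_{\vec c}(\vec y)+\ln\sum_i\frac{\pi_iy_i}{y'_i}
\le H_{\vec c}(\vec y)+\ln\frac{\langle\vec c',\vec y\rangle}\lambda.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:iterations}
At most $2+\log_\rho(n/\eta)$ directions are chosen in a phase.
\end{lemma}
\begin{proof}
The step on line~\ref{line:seed} decreases $\Psi$ by at most $\psi$. By \eqref{eq:concave}, we have $\langle-\nabla\Psi(\vec x),\vec u\rangle\le n\psi/\eta$ after this step, and hence for the rest of the phase. By Jensen's inequality, every direction of the phase satisfies
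\[
0\le H_{\vec c}(\vec y)\le\ln\big(\langle\vec c,\vec u\rangle/\lambda\big)\le\ln(n\rho/\eta).
\]
Suppose that $\vec y$ is followed in the same phase by a direction $\vec y'$, chosen for $\vec c'$. Then $\vec c'\le\vec c$, and line~\ref{line:move} gives $\langle\vec c',\vec y\rangle<\lambda/\rho$. By Lemma~\ref{lem:entropy}, $H_{\vec c'}(\vec y')\le H_{\vec c}(\vec y)-\ln\rho$. This can happen at most $1+\log_\rho(n/\eta)$ times.
\end{proof}

{\bf Analysis of the approximation guarantee.}
We now check that the algorithm is well defined and that it reaches its target.

\begin{lemma}\label{lem:descend}
Under \eqref{eq:params}, the point on line~\ref{line:move} always exists, and Algorithm~\ref{alg:descend} returns a point of $\mP$ after at most $N(3+\log_\rho(n/\eta))$ rounds. Suppose in addition that some $\vec x^*\in\mP$ satisfies
\begin{equation}\label{eq:promise}
\langle-\nabla\Psi(\vec x),\vec x^*\rangle\ge\mu\Psi(\vec x)\qquad\text{for all }\vec x\in\mP .
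\end{equation}
Then the output satisfies $\Psi(\vec x)\le\rho^{-N}\psi_0$.
\end{lemma}
\begin{proof}
View the move on line~\ref{line:move} as a sequence of steps, each adding $\eta\vec y$. Call such a step \emph{productive} if its endpoint meets neither stopping condition. By \eqref{eq:concave}, a productive step decreases $\Psi$ by at least $\eta\lambda/\rho$, and it leaves $\Psi$ above $\psi/\rho$. So the number of productive steps in a phase is at most
\[
\frac{\psi-\psi/\rho}{\eta\lambda/\rho}=\frac{\rho(\rho-1)}{\eta\mu}\le\frac{1-\gamma}{\eta N}.
\]
The other steps are the one on line~\ref{line:seed} and the last step in each direction. We use Lemma~\ref{lem:iterations}, $\ln\rho\ge\gamma/2$ and $\ln z\le\sqrt z$ to bound their number in a phase by
\[
3+\log_\rho(n/\eta)\le\frac4\gamma\sqrt{n/\eta}=\frac\gamma{\eta N}.
\]
There are thus at most $1/\eta$ steps in total. This count applies at any moment of the execution and includes the step about to be taken, which we may treat as the last in its direction. Each step adds $\eta$ times a point of $\mP$, and $\mP$ is convex and contains $\vec0$. By induction every step ends in $\mP$, and line~\ref{line:move} finds its point among those queried. There is one round for each step that is not productive.

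Under \eqref{eq:promise}, we have $\langle\vec c,\vec x^*\rangle\ge\lambda$ inside the while loop. A multiple of $\vec x^*$ is then feasible on line~\ref{line:direction}, so all $N$ phases are completed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $v>0$ and $\kappa\ge2$, let $\psi_0=q$ and
\[
\Psi(\vec x)=\sum_{j=1}^q\Big(1-\frac{f_j(\vec x)}v\Big)_+^\kappa,\qquad\text{so that}\qquad
-\nabla\Psi=\frac\kappa v\sum_{j=1}^q\Big(1-\frac{f_j}v\Big)_+^{\kappa-1}\nabla f_j .
\]
Here $z_+=\max\{z,0\}$. The vector $-\nabla\Psi$ is non-negative and non-increasing. If $v\le\OPT$, then \eqref{eq:greedy} gives $\langle\nabla f_j,\vec x^*\rangle\ge\OPT-f_j\ge\OPT\cdot(1-f_j/v)$. Hence \eqref{eq:promise} holds for every $\mu\le\kappa\cdot\OPT/v$.

For the first part we may assume that $\eps\le1/10$. Consider a guess with $M\le\OPT\le(1+\eps)M$, and take
\[
v=M,\qquad\mu=\kappa=2+\frac{\ln q}\eps,\qquad\gamma=\eps,\qquad\rho=1+\eps,\qquad N=\Big\lfloor\frac{(1-2\eps)\kappa}\eps\Big\rfloor .
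\]
Then \eqref{eq:params} holds, and $(N/\kappa)\ln\rho\ge(1-5\eps/2)(1-\eps/2)\ge1-3\eps$. By Lemma~\ref{lem:descend}, every $j$ satisfies
\[
1-f_j(\vec x)/M\le q^{1/\kappa}\rho^{-N/\kappa}\le e^{-1+4\eps}.
\]
This is a $1-1/e-O(\eps)$ approximation, and we rescale $\eps$. As $q\le2^n$, we have $1/\eta=\mathrm{poly}(n/\eps)$, and the number of rounds is $O(\kappa\log(n/\eps)/\eps^2)$.

For the second part, consider a guess with $M\le\OPT\le2M$, and take
\[
\kappa=2,\quad\gamma=\tfrac12,\quad\rho=\alpha^{1/5},\quad N=\lceil\log_\rho(4q)\rceil,\quad\mu=2N\rho^2,\quad v=\frac M{N\rho^2}.
\]
For large $n$, both \eqref{eq:params} and \eqref{eq:promise} hold, and $N\le\log n\le\sqrt\alpha$. The output has $\Psi\le1/4$. So every $j$ satisfies
\[
f_j(\vec x)\ge\frac v2\ge\frac{\OPT}{4\alpha^{9/10}}\ge\frac{\OPT}\alpha .
\]
The number of rounds is $O(\log_\alpha q\cdot\log_\alpha n)$.
\end{proof}

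\section{Bicriteria maximization and cover with one objective}

Both lower bounds in this section follow by summing the rows of Section~\ref{sec:lower}, as in the reduction of Krause et al.~\cite{KMGG08}. One query to the tuple $(f_j)$ answers a query to the sum.

\begin{proof}[Proof of Theorem~\ref{thm:bicriteria}]
For the lower bound let $q=\lfloor1/(2\delta)\rfloor$. Then $\alpha^{C\log\log n}\le\delta^{-1/2}\le q\le n$, so Theorem~\ref{thm:lower} applies. Let $f=\sum_{j=1}^qf_j$. By Lemma~\ref{lem:opt}, its optimum is $q\sigma(1)$, and no term exceeds $\sigma(1)$. If $f(\vec x)\ge(1-\delta)q\sigma(1)$, then every $j$ satisfies
\[
f_j(\vec x)\ge(1-\delta q)\sigma(1)\ge\sigma(1)/2 .
\]
By Theorem~\ref{thm:lower}, finding such a point with $\|\vec x\|_1\le\alpha k$ takes $\Omega(\log_\alpha n\cdot\log_\alpha(1/\delta))$ rounds.

For the upper bound let $\mP=\{\vec z\in[0,1]^n:\|\vec z\|_1\le k\}$, and let $\vec x^*$ maximize $f$ over $\mP$, with value $\OPT$. One of $O(\log n/\delta)$ guesses satisfies $(1-\delta/2)\OPT\le M\le\OPT$. Take
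\[
\gamma=\tfrac12,\quad\rho=\alpha^{1/5},\quad N=\lceil\log_\rho(4/\delta^2)\rceil,\quad B=N\rho^2,\quad\mu=2B,\quad\psi_0=1 .
\]
For large $n$, \eqref{eq:params} holds and $B\le\alpha$. We use the change of variables $x_i=1-e^{-Bz_i}$ that underlies measured continuous greedy~\cite{FNS11}, and we set $\Psi(\vec z)=(1-f(\vec x)/M)_+^2$. Then
\[
-\nabla\Psi(\vec z)=\frac{2B}M\Big(1-\frac{f(\vec x)}M\Big)_+(\vec1-\vec x)\circ\nabla f(\vec x)
\]
is non-negative and non-increasing in $\vec z$, and \eqref{eq:greedy} gives \eqref{eq:promise}. Lemma~\ref{lem:descend} produces $\vec z\in\mP$ with $\Psi(\vec z)\le\delta^2/4$ in $O(\log_\alpha(1/\delta)\cdot\log_\alpha n)$ rounds. The corresponding point has $f(\vec x)\ge(1-\delta/2)M\ge(1-\delta)\OPT$ and $\|\vec x\|_1\le B\|\vec z\|_1\le\alpha k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Use the construction of Section~\ref{sec:lower} with $q=n$ and $\sigma(z)=\min\{z,1/2\}$, so that $\tau(z)=\min\{z,1/\beta\}$. On sets, the functions $f_j$ are monotone submodular, because sums and truncations preserve this property. The rest of that section uses the differentiability of $\sigma$ only for the statement about gradients in Lemma~\ref{lem:answers}. So the lower bound holds for value queries.

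On sets, every $f_j$ is an integer multiple of $1/(\beta h)$. Thus $G=\beta h\sum_{j=1}^nf_j$ is an integer-valued monotone submodular function. Its maximum is $Q=\beta hn/2\le n^2$, which we take as the target. By Lemma~\ref{lem:opt} there is a cover of size $k$. An $\alpha$-approximate cover therefore has at most $\alpha k$ elements and gives every $f_j$ its maximum value. Finding one with probability more than $1/n$ takes more than $c\log_\alpha^2n$ rounds.
\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{lem:rank} and~\ref{lem:tail}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\ell=\log p\ge1$. We use induction on $a$. For $a=0$ we have $|Y|=\rk(Y)\in\{0,1\}$. For $a\ge1$, consider the slices $Y_t=\{y'\in\F^{a-1}:(t,y')\in Y\}$, where $t\in\F$. Let $t_1\ne t_2$ index the two slices of largest rank, and let $r_1\ge r_2$ be their ranks.

We have $\mon(t,y')=(1,t)\otimes\mon(y')$, and the vectors $(1,t_1)$ and $(1,t_2)$ are linearly independent. So $\rk(Y)\ge r_1+r_2$. By the convexity of $z\mapsto z^\ell$,
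\[
(r_1+r_2)^\ell-r_1^\ell\ge(2r_2)^\ell-r_2^\ell=(p-1)r_2^\ell .
\]
Applying the induction hypothesis to each slice, we conclude that
\[
|Y|\le r_1^\ell+(p-1)r_2^\ell\le(r_1+r_2)^\ell\le\rk(Y)^\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Since $\vec x\le\vec1$, every set $A$ as in the statement satisfies
\[
\sum_{e\in U}x_e\Pr[e\in T\mid A\subseteq T]\le\frac hp+\frac{\beta h}p\le\frac{2\beta h}p .
\]
Expand the $w$-th moment, and sum out $e_w,e_{w-1},\dots,e_1$ in this order using the bound above:
\[
\E[\vec x(T)^w]=\sum_{e_1,\dots,e_w\in U}x_{e_1}\cdots x_{e_w}\Pr[\{e_1,\dots,e_w\}\subseteq T]\le\Big(\frac{2\beta h}p\Big)^w .
\]
Markov's inequality gives $\Pr[\vec x(T)>h/\beta]\le(2\beta^2/p)^w\le2^{-w}$.
\end{proof}

\end{document}
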